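# The Cost of Solving Linear-Quadratic Initial Value Control Problems with Hierarchies of Reduced Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds, from above and below, the cost of solving a linear-quadratic problem with initial value control and regularization parameter $\beta$ when reduced order models (ROMs) are available. Suppose that a ROM approximating the map from initial data to observations within $\delta$ in operator norm costs $w(\delta)$ per forward or adjoint solve. Both bounds are expressed through one integral of $w$. The upper bound comes from a W-cycle of ROM Hessians in which the regularization grows as the ROMs get coarser. The lower bound is a worst-case bound for all deterministic adaptive methods that use the models as black boxes. The bounds agree up to a constant if $\beta$ is small, $w$ satisfies a doubling condition, and the full model costs about as much as a model with error $\sqrt\beta$. If $w(\delta)=\delta^{-p}$ for $\delta\ge\sqrt\beta$ in this regime, a bounded number of full simulations per digit suffices exactly when $p>1$. For three-dimensional advection diffusion with any observation region and mesh width $h\lesssim\sqrt\beta$, the iteration count of the method is bounded independently of $h$ and $\beta$. Bounds independent of the Péclet number are proved for resolved spectral discretizations with incompressible flow tangent to the boundary, and for dissipative systems with full observation.

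**Key words.** optimal control, reduced order models, Hessian approximation, multilevel preconditioning, complexity lower bounds

**AMS subject classifications.** 49M05, 65F08, 65F10, 65Y20

## 1. Introduction

We study the work needed to solve

$$
\min_{s\in\mathbb R^n} J(s)=\int_0^T \tfrac12 y^TQy+c^Ty\,dt+\tfrac12y(T)^TQ_Ty(T)+c_T^Ty(T)+\tfrac\beta2 s^Ts, \tag{1.1a}
$$

where

$$
y'(t)+Ay(t)=f(t),\qquad y(0)=s. \tag{1.1b}
$$

Here $Q$ and $Q_T$ are symmetric positive semidefinite and $\beta>0$. Coordinates are chosen so that the mass matrix is the identity. Such problems occur in source inversion, data assimilation, and multiple shooting. In the worst case the conjugate gradient (CG) method needs on the order of $\beta^{-1/2}$ forward and adjoint solves per digit.

Heinkenschloss and Jando [10] proposed using ROMs for the solves inside Hessian products. They identified the obstacle: a small ROM cannot be accurate relative to $\beta$ for all initial data. Their remedy is to add one vector to the ROM. They proved that this reduces the error when $A$ is symmetric and $Q=Q_T=I$, and they left open the general case and the role of the Péclet number. Behind their work lies a more basic question. How much of the cost of (1.1) can ROMs remove?

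We answer this question in the worst case, for deterministic methods that know the ROMs through their outputs and error bounds. Let the map from initial data to observations have norm at most $L$, and let a solve with error $\delta$ cost $w(\delta)$. The cost per digit is of order

$$
\frac1{\sqrt\beta}\left(\int_{\sqrt\beta}^L\sqrt{\frac{w(\delta)}{\delta}}\,d\delta\right)^2, \tag{1.2}
$$

provided that $\sqrt\beta/L$ is small, $w$ is doubling, and $w(0)$ is comparable to $w(\sqrt\beta)$. Theorem 1 gives upper and lower bounds without these provisos.

The method starts from a reading of [10, Lemma 2]. In the computed solution, the added vector acts as an increase of $\beta$ on the unresolved modes. We increase $\beta$ at every change of model in a hierarchy, by an amount matched to the model error. No symmetry or observability is needed.

Several lines of earlier work are related. Hessian-based ROMs [4] are effective when few eigenvalues of the Hessian matter. Multilevel preconditioners for regularized problems [3, 6, 9] keep $\beta$ fixed across levels, and their estimates need a coarsest grid that is fine relative to $\beta$. The difficulty of small $\beta$ is discussed in [1]. Our cycle is the degree-two algebraic multilevel iteration of Axelsson and Vassilevski [2], a scaled form of the Newton cycle in [6].

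The closest algorithmic work is by Dereziński and Sidford [5], who precondition recursively along a chain of sketched matrices with increasing regularization. Their analysis loses a factor at each level. Similarly, the sliding method of Kovalev and Borodich [12] loses a factor $6^m$ for $m$ terms. Theorem 4 has no loss in the number of levels, which is what allows it to meet a lower bound.

Accuracy schedules for a given iteration are optimized in [16, 17]. Paing and Jacot [14] use randomization to minimize a convex function at the cost of one accurate gradient when an error $\delta$ in the gradient costs $\delta^{-p}$ with $p>2$. Their error model differs from ours, in which each ROM is a fixed linear map. The expression (1.2) has the form of the multilevel Monte Carlo cost [8], although nothing here is random. For a single exact model the lower bound is due to Nemirovsky [13], whose adaptive choice of basis we use. Applying that bound to one accuracy level at a time loses a factor $\ln^2(1/\beta)$ when $p=1$. Our construction makes all levels contribute together.

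Section 2 states the complexity theorem and section 3 introduces a model problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 applies the method to the model problem.

## 2. Optimality conditions and cost model

### 2.1. Full order and ROM Hessians

Define

$$
Ks=\big(Q^{1/2}e^{-tA}s,\;Q_T^{1/2}e^{-TA}s\big)\in L^2(0,T;\mathbb R^n)\times\mathbb R^n .
$$

With $g=\nabla J(0)$, the solution of (1.1) satisfies

$$
Ps_*=-g,\qquad P=\nabla^2J=\beta I+K^*K. \tag{2.1}
$$

Applying $K$ is a forward solve and applying $K^*$ is an adjoint solve. A ROM with bases $V,W$ satisfying $W^TV=I$ replaces $e^{-tA}$ by $Ve^{-tW^TAV}W^T$. This gives an operator $\widehat K$, and $\widehat K^*\widehat K$ is the ROM Hessian of [10].

We write $\|s\|_P^2=s^TPs$. For positive definite $B$, $\operatorname{cond}(BP)$ is the ratio of the extreme eigenvalues of $BP$.

### 2.2. Hierarchies of ROMs

Fix $\beta,L>0$ and a nonincreasing function $w:[0,L]\to(0,\infty)$. An *instance* consists of a vector $g\in\mathbb R^n$, for some $n$, and linear maps $K(\delta)$, $0\le\delta\le L$, from $\mathbb R^n$ to a Hilbert space, such that

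$$
K(0)=K,\qquad \|K\|\le L,\qquad \|K-K(\delta)\|\le\delta . \tag{2.2}
$$

A finite list of ROMs corresponds to a step function $w$.

A *method* is a deterministic procedure that knows $\beta,L,w,g$. It may request $K(\delta)v$ or $K(\delta)^*v$ at cost $w(\delta)$, where $\delta$ and $v$ may depend arbitrarily on earlier answers. Other operations are free. Let $\operatorname{Comp}(\epsilon)$ be the infimum of the worst-case costs of methods that return, on every instance, a vector $\hat s$ with

$$
\|\hat s-s_*\|_P\le\epsilon\|s_*\|_P .
$$

### 2.3. The complexity theorem

Set

$$
\mathcal W(\sigma)=\frac1\sigma\left(\int_\sigma^L\sqrt{w(\delta)/\delta}\,d\delta\right)^2\quad(0<\sigma\le L),\qquad \mathcal W(\sigma)=0\quad(\sigma>L).
$$

**Theorem 1.** *For $0<\epsilon\le1/2$,*

$$
10^{-5}\,\mathcal W\big(2^{16}\sqrt\beta\big)\ln\frac1\epsilon\;\le\;\operatorname{Comp}(\epsilon)\;\le\;\Big(2w(0)+8\,\mathcal W\big(\sqrt\beta\big)\Big)\Big\lceil10\ln\frac2\epsilon\Big\rceil . \tag{2.3}
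$$

From now on $\sigma=\sqrt\beta$. Suppose that $2^{17}\sigma\le L$, $w(0)\le C_1w(\sigma)$, and $w(\delta)\le C_1w(2\delta)$ for $\delta\le L/2$. The integral of $\sqrt{w/\delta}$ over $[\sigma,2^{16}\sigma]$ is then at most a multiple of $\sqrt{w(0)\sigma}$, and the integral over $[2^{16}\sigma,2^{17}\sigma]$ is at least such a multiple. Hence the two sides of (2.3) agree up to a factor that depends only on $C_1$.

For example, let $L=1$ and $w(\delta)=\max\{\delta,\sigma\}^{-p}$. As $\beta\to0$,

$$
\operatorname{Comp}(\epsilon)\asymp\ln\frac1\epsilon\cdot
\begin{cases}
w(0)=\beta^{-p/2}, & p>1,\\
\beta^{-1/2}\ln^2(1/\beta), & p=1,\\
\beta^{-1/2}, & 0\le p<1.
\end{cases}
$$

The corresponding bound for CG with the full model alone is $\beta^{-1/2}w(0)\ln(1/\epsilon)$.

## 3. Model problem

We use the model problem of [10], allowing a variable velocity. Let $\Omega=(0,1)^3$, let $\Omega_o\subset\Omega$ be measurable, let $\kappa>0$ and $\gamma\ge0$, and let $a$ be a Lipschitz, divergence free vector field. The problem is to minimize

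$$
\frac12\int_0^T\|y-y_d\|_{L^2(\Omega_o)}^2dt+\frac12\|(y-y_d)(T)\|^2_{L^2(\Omega_o)}+\frac\beta2\|s\|_{L^2(\Omega)}^2 \tag{3.1a}
$$

subject to

$$
\partial_ty-\kappa\Delta y+a\cdot\nabla y+\gamma y=f,\qquad y|_{\partial\Omega}=0,\qquad y(0)=s. \tag{3.1b}
$$

A Galerkin discretization, written in an $L^2$-orthonormal basis, gives (1.1) with $A+A^T>0$ and $0\le Q=Q_T\le I$.

For a time discretization we take $N$ implicit Euler steps of size $\Delta t=T/N$ and the right endpoint rule. Then (2.1) holds with

$$
Ks=\Big(\big(\sqrt{\Delta t}\,Q^{1/2}S^is\big)_{i=1}^N,\;Q_T^{1/2}S^Ns\Big),\qquad S=(I+\Delta tA)^{-1}. \tag{3.2}
$$

## 4. A multilevel ROM Hessian preconditioner

### 4.1. The cycle

Let $P_0,\dots,P_m$, $m\ge1$, be symmetric positive definite, and let $\underline c_j,\overline c_j>0$ satisfy

$$
\underline c_jP_{j+1}\le P_j\le\overline c_jP_{j+1},\qquad 0\le j<m. \tag{4.1}
$$

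Let $B_m$ be symmetric, with the spectrum of $B_mP_m$ in $[1/\omega_m,1]$. For $j=m-1,\dots,1$ set

$$
\omega_j=\frac34+\frac{\overline c_j}{4\underline c_j}\,\omega_{j+1},\qquad \alpha_j=\frac2{\overline c_j+\underline c_j/\omega_{j+1}}, \tag{4.2}
$$

and define $B_j$ as follows.

**Algorithm 1** (computation of $B_jv$ for $1\le j<m$).

1. Compute $z=\alpha_jB_{j+1}v$.
2. Return $z+\alpha_jB_{j+1}(v-P_jz)$.

One application of $B_1$ uses $2^{j-1}$ products with $P_j$ for $1\le j<m$, and $2^{m-1}$ applications of $B_m$. The next lemma is the standard estimate for this cycle [2].

**Lemma 2.** *The matrix $B_1$ is symmetric positive definite, and $\operatorname{cond}(B_1P_0)\le\omega_1\overline c_0/\underline c_0$.*

*Proof.* Suppose that $B_{j+1}$ is symmetric and that $B_{j+1}P_{j+1}$ has spectrum in $[1/\omega_{j+1},1]$. By (4.1), $B_{j+1}P_j$ has spectrum in $[\underline c_j/\omega_{j+1},\overline c_j]$. Let $k\ge1$ be the ratio of these endpoints. The matrix $B_j$ is symmetric, and

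$$
I-B_jP_j=(I-\alpha_jB_{j+1}P_j)^2.
$$

So $B_jP_j$ has spectrum in $[4k/(k+1)^2,1]$. Since $(k+1)^2/(4k)\le(k+3)/4=\omega_j$, induction and (4.1) for $j=0$ give the result. $\square$

### 4.2. Choice of the regularization parameters

**Lemma 3.** *Let $\|K-K'\|\le d$, $0<\beta\le\beta'$, $\theta\ge0$, and $\theta(\beta'-\beta)=d^2$. Then $P=\beta I+K^*K$ and $P'=\beta'I+K'^*K'$ satisfy*

$$
\frac{\beta}{(1+\theta)\beta'}P'\le P\le(1+\theta)P'.
$$

*Proof.* The case $d=0$ is immediate. Let $d>0$, $\|s\|=1$, $\xi=\|Ks\|$, and $\xi'=\|K's\|$. Since $|\xi-\xi'|\le d$, Young's inequality gives

$$
\xi^2\le(1+\theta)\big(\xi'^2+\beta'-\beta\big),\qquad
\xi'^2\le\frac{\beta'}\beta\xi^2+\frac{\beta'd^2}{\beta'-\beta}=\frac{\beta'}\beta\xi^2+\theta\beta'.
$$

Add $\beta$ to the first inequality and $\beta'$ to the second. $\square$

**Theorem 4.** *Let $K_0=K,K_1,\dots,K_m=0$ satisfy $\|K_j-K_{j+1}\|\le d_j$, and let $\Gamma=\sum_{j=0}^{m-1}2^{-j}d_j>0$. Define*

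$$
\beta_0=\beta,\qquad\beta_{j+1}=\beta_j+2^{j+1}\Gamma d_j,\qquad\theta_j=2^{-j-1}d_j/\Gamma .
$$

*Use Algorithm 1 with $P_j=\beta_jI+K_j^*K_j$, $\overline c_j=1+\theta_j$, $\underline c_j=\beta_j/((1+\theta_j)\beta_{j+1})$, $B_m=\beta_m^{-1}I$, and $\omega_m=1$. Then*

$$
\operatorname{cond}(B_1P)\le e\,(1+2\Gamma^2/\beta). \tag{4.3}
$$

*Proof.* Lemma 3 gives (4.1), and (4.2) becomes

$$
\beta_j\omega_j=\tfrac34\beta_j+\tfrac14(1+\theta_j)^2\beta_{j+1}\omega_{j+1}.
$$

Since $\sum\theta_j=1/2$, we have $\prod(1+\theta_j)^2\le e$. Lemma 2 and summation by parts give

$$
\begin{aligned}
\beta\operatorname{cond}(B_1P)&\le(1+\theta_0)^2\beta_1\omega_1\le e\Big(\sum_{j=1}^{m-1}3\cdot4^{-j}\beta_j+4^{1-m}\beta_m\Big)\\
&=e\Big(\beta+\sum_{j=0}^{m-1}4^{-j}(\beta_{j+1}-\beta_j)\Big)=e(\beta+2\Gamma^2).\qquad\square
\end{aligned}
$$

*Remark 5.* Suppose that $K_j=K_j\Pi_j$ for orthogonal projectors $\Pi_j$ with decreasing ranges, as holds for nested Galerkin ROMs. By induction, $B_j$ commutes with $\Pi_j$ and is a computable multiple of the identity on its kernel. After one projection, level $j$ therefore works only with vectors of the size of its ROM.

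### 4.3. Proof of the upper bound in Theorem 1

It suffices to find a preconditioner of cost at most $8\mathcal W(\sigma)$ that gives condition number at most $400$. Preconditioned CG started at zero then has relative error at most $2e^{-k/10}$ after $k$ steps, and each step uses one product with $P$, at cost $2w(0)$.

If $L<2\sigma$, the identity will do. Otherwise let $\delta_i=2^i\sigma$ for $1\le i\le i_*$, where $\delta_{i_*}\le L<2\delta_{i_*}$, and set

$$
\Sigma=\sum_i\sqrt{w(\delta_i)\delta_i},\qquad n_i=\frac\Sigma\sigma\sqrt{\delta_i/w(\delta_i)} .
$$

The integral of $\sqrt{w/\delta}$ over $[\delta_i/2,\delta_i]$ is at least $\frac12\sqrt{w(\delta_i)\delta_i}$, so $\Sigma^2\le4\sigma\mathcal W(\sigma)$. The $n_i$ increase, $n_1\ge2$, and

$$
\sum_i\delta_i/n_i=\sigma,\qquad\sum_in_iw(\delta_i)=\Sigma^2/\sigma .
$$

Let $m$ be the least integer with $2^m>n_{i_*}$, and put $K_m=0$. For $1\le j<m$ put $K_j=K(\delta_i)$, where $i$ is the least index with $2^j\le n_i$. Level $j$ makes $2^j$ requests, so $B_1$ costs at most $2\sum n_iw(\delta_i)\le8\mathcal W(\sigma)$.

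We have $\|K(\delta_i)-K(\delta_{i+1})\|\le3\delta_i$ and $\|K(\delta_{i_*})\|\le3\delta_{i_*}$. Thus Theorem 4 applies with $d_0=2\sigma$ and

$$
d_j=\sum_{i:\;2^j\le n_i<2^{j+1}}3\delta_i\qquad(j\ge1).
$$

It follows that $\Gamma\le2\sigma+6\sum\delta_i/n_i=8\sigma$. The condition number is at most $129e<400$. $\square$

## 5. The lower bound

We construct $K$ while the method runs. It starts as a difference matrix on a path, and each request uncovers at most one more index. Segments of the path have a length that controls how quickly the solution can decay along them. Small perturbations, omitted from the coarse models, shorten these segments. The solution then remains significant at an index that the method has not reached.

### 5.1. Blocks

Fix $\lambda>0$. For a square matrix $F$, let $\ell$ and $r$ be $\sqrt\lambda$ times the first and last unit vectors. We call $F$ a *block of length $U$* if it is invertible and $G=F^{-1}$, $x=G\ell$, $y=G^Tr$ satisfy

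$$
r^Tx=1,\qquad\|x\|^2=\|y\|^2=U,\qquad\|G\|\le U. \tag{5.1}
$$

In this section $y$ does not denote a state. Note that $\ell^Ty=r^Tx=1$. The $1\times1$ matrix $(\lambda)$ is a block of length $1/\lambda$.

The *join* of blocks $F_1,\dots,F_p$ is the block bidiagonal matrix with diagonal blocks $F_i$ and subdiagonal blocks $-\ell_{i+1}r_i^T$. Each subdiagonal block has the single nonzero entry $-\lambda$.

**Lemma 6.** *The join $F$ is a block of length $U=\sum U_i$. If all $U_i\le U/10$ and $0<\theta\le1/64$, there is a matrix $D$ with $\|D\|\le17\theta/U$ such that $F+D$ is a block of length $(1-\theta)U$.*

*Proof.* Multiplication shows that $G=F^{-1}$ is block lower triangular, with diagonal blocks $G_i$ and blocks $x_iy_l^T$ for $i>l$. Hence $x=(x_1,\dots,x_p)$ and $y=(y_1,\dots,y_p)$. Moreover,

$$
\|G\|^2\le\sum_iU_i^2+\sum_{l<i}U_iU_l=\tfrac12\Big(U^2+\sum_iU_i^2\Big)\le U^2.
$$

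This proves the first claim. If all $U_i\le U/10$, it also gives $\|G\|\le\frac34U$.

Let $\phi_i=\sum_{l>i}U_l-\sum_{l<i}U_l$ and $f_0=(\phi_iy_i)_i$. Then $y^Tf_0=\sum\phi_iU_i=0$. Integrating $(U-2u)^2$ over consecutive intervals of lengths $U_i$ gives

$$
\|f_0\|^2=\sum\phi_i^2U_i=\tfrac13\Big(U^3-\sum U_i^3\Big)\ge0.33\,U^3 .
$$

Using $\sum_{l>i}U_l=(\phi_i+U-U_i)/2$, the bound $|x_i^TG_iy_i|\le U_i^2$, and the Cauchy–Schwarz inequality, we obtain

$$
\begin{aligned}
x^TGf_0&=\tfrac12\|f_0\|^2+\sum_i\phi_i\big(x_i^TG_iy_i-\tfrac12U_i^2\big)\\
&\ge\tfrac12\|f_0\|^2-\tfrac3{20}U^{3/2}\|f_0\|\ge\tfrac18U^{3/2}\|f_0\| .
\end{aligned}
$$

If $f$ is the positive multiple of $f_0$ with norm $8\theta/\sqrt U$, then

$$
\|x-Gf\|^2\le U(1-2\theta+64\theta^2)\le\widetilde U:=(1-\theta)U.
$$

By continuity there is $f\perp y$ with $\|f\|\le8\theta/\sqrt U$ such that $\tilde x=x-Gf$ has $\|\tilde x\|^2=\widetilde U$. The same argument with $G^T$ and the vector $(-\phi_ix_i)_i$ gives $h\perp x$ with $\|h\|\le8\theta/\sqrt U$ such that $\tilde y=y-G^Th$ has $\|\tilde y\|^2=\widetilde U$.

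These vectors satisfy $\tilde y^Tf=-h^TGf=h^T\tilde x$. As in two-sided backward error analysis [11], set

$$
D=\widetilde U^{-1}\Big(f\tilde x^T+\tilde yh^T\big(I-\widetilde U^{-1}\tilde x\tilde x^T\big)\Big).
$$

Then $D\tilde x=f$, $D^T\tilde y=h$, and $\|D\|\le(\|f\|+\|h\|)\widetilde U^{-1/2}\le17\theta/U$. Consequently

$$
(F+D)\tilde x=\ell,\qquad(F+D)^T\tilde y=r,\qquad r^T\tilde x=1-y^Tf=1.
$$

Finally, $\|D\|\|G\|\le1/5$. So $F+D$ is invertible, and its inverse has norm at most $\frac{15}{16}U\le\widetilde U$. $\square$

### 5.2. Length and solution error

For $F\in\mathbb R^{N\times N}$ define the matrix with indices $0,\dots,N$

$$
K=\begin{pmatrix}0&0\\-\sqrt\lambda\,\ell&F\end{pmatrix}. \tag{5.2}
$$

**Lemma 7.** *Let $\lambda\ge32\sigma$, and let $F$ be the join of blocks of lengths $U_i\le1/(32\sigma)$, $1\le i\le p$, with sum $U$. Let $P=\beta I+K^TK$ and $z_*=P^{-1}e_0$. Every vector $z$ with $z_N=0$ satisfies*

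$$
\|z-z_*\|_P\ge e^{-11\sigma U}\|z_*\|_P .
$$

*Proof.* Let $t_0=0$, let $t_i$ be the last index of block $i$, and regard $r_i=\sqrt\lambda e_{t_i}$ as a vector in $\mathbb R^{N+1}$. Let $\varrho_{i,l}$ be the cosine of the angle between $r_i$ and $r_l$ in the inner product given by $P^{-1}$. Since $r_p^Tz=0$,

$$
|r_p^Tz_*|\le\|r_p\|_{P^{-1}}\|z-z_*\|_P.
$$

Hence the relative error is at least $|\varrho_{0,p}|$.

The rows of $K$ in block $i$ involve only the columns $t_{i-1},\dots,t_i$. Thus $P_{ab}=0$ for $a<t_i<b$, and the equations $(Pv)_b=0$, $b>t_i$, determine $(v_b)_{b>t_i}$ linearly from $v_{t_i}$. Both $P^{-1}r_0$ and $P^{-1}r_i$ satisfy these equations, so they are proportional from index $t_i$ onward. This gives $\varrho_{0,i+1}=\varrho_{0,i}\varrho_{i,i+1}$, and therefore

$$
\varrho_{0,p}=\prod_{i=1}^p\varrho_{i-1,i}. \tag{5.3}
$$

Extend $y_i$ by zero. Then $K^Ty_i=r_i-r_{i-1}$. Since $KP^{-1}K^T\le I$,

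$$
\|r_i-r_{i-1}\|_{P^{-1}}^2\le U_i. \tag{5.4}
$$

To bound $\|r_i\|_{P^{-1}}$ from below, let $\tau_l=U_1+\dots+U_l$ and $\phi_l=\max\{0,1-\sigma|\tau_l-\tau_i|\}$ for $0\le l\le p$. Define $v$ by $v_0=\phi_0/\sqrt\lambda$ and, on block $l$, by

$$
v^{(l)}=\phi_{l-1}x_l+(\phi_l-\phi_{l-1})G_ly_l/U_l .
$$

Then $r_l^Tv=\phi_l$ and $(Kv)^{(l)}=(\phi_l-\phi_{l-1})y_l/U_l$. Hence

$$
\|Kv\|^2=\sum_l(\phi_l-\phi_{l-1})^2/U_l\le\sigma\sum_l|\phi_l-\phi_{l-1}|\le2\sigma.
$$

Also $\|v^{(l)}\|^2\le4U_l$, and the blocks on which $v\ne0$ have total length at most $2/\sigma+1/(16\sigma)$. Thus $\|v\|^2\le9/\sigma$ and $\|v\|_P^2\le11\sigma$. Since $r_i^Tv=1$, we get $\|r_i\|_{P^{-1}}^2\ge1/(11\sigma)$.

Together with (5.4) this gives $1-\varrho_{i-1,i}^2\le11\sigma U_i\le1/2$. So $\varrho_{i-1,i}^2\ge e^{-22\sigma U_i}$, and (5.3) completes the proof. $\square$

### 5.3. Proof of the lower bound in Theorem 1

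We may assume $L>2^{16}\sigma$. Let $\mathcal I=\int_{2^{16}\sigma}^L\sqrt{w/\delta}\,d\delta$, $b(\delta)=\sqrt{w(\delta)\delta}$, and $\eta=1/128$.

*Step 1: Choice of levels.* Consider the numbers $256^{-i}L$, $i\ge0$, that are at least $256\sigma$. The integral of $\sqrt{w/\delta}$ over $[\delta,256\delta]$ is at most $30b(\delta)$, so $\mathcal I$ is at most $30$ times the sum of $b$ over these numbers.

Scan the numbers in decreasing order. Keep $L$, and afterward keep a number only if its value of $w$ is at least twice that of the last number kept. A discarded number $i$ places after the last kept number $\delta$ has $b\le\sqrt2\,16^{-i}b(\delta)$. Hence the kept numbers $\delta_j$, with $b_j=b(\delta_j)$, satisfy $\mathcal I\le33\sum b_j$.

Choose an index $j$ that maximizes $b_j+\eta\sum_{l>j}b_l$. Discard the earlier levels and renumber the rest as $\delta_0>\dots>\delta_k$. Put

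$$
w_j=w(\delta_j),\qquad S_0=b_0,\qquad S_j=S_{j-1}+\eta b_j .
$$

Maximality gives

$$
b_j\le S_j,\qquad S_k\ge\eta\,\mathcal I/33. \tag{5.5}
$$

Define

$$
u_j=\frac{4b_j}{\delta_jS_j}\le\frac4{\delta_j},\qquad\lambda=\frac1{u_0}=\frac{\delta_0}4,\qquad\theta_j=1-\frac{S_{j-1}^2}{S_j^2}\le\frac{2\eta b_j}{S_j}\quad(j\ge1).
$$

We have $w_j\ge2w_{j-1}$, $\delta_j\le\delta_{j-1}/256$, and $S_{j-1}\ge(1-\eta)S_j$. Therefore, for $j\ge1$,

$$
\theta_j\le\tfrac1{64},\qquad u_j\ge20u_{j-1},\qquad17\theta_j/u_j\le\delta_j/2,\qquad S_j^2\theta_ju_j\le4w_j. \tag{5.6}
$$

*Step 2: Construction of the models.* Take a method that achieves accuracy $\epsilon$ with worst-case cost $\mathcal C$. We may assume that it never spends more than $\mathcal C$, whatever answers it receives. Requests with $\delta>\delta_0$ are answered by zero. Number the remaining requests $t=1,\dots,N-1$, and treat the returned vector as a free request $N$ with $\delta=0$. Then $N\le\mathcal C/w(L)+1$.

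At request $t$, with tolerance $\delta$, create the level 0 block $(\lambda)$ at index $t$. Then do the following for $j=1,\dots,k$ in turn. Collect the level $j-1$ blocks that are not yet part of a level $j$ block, and let $U$ be their total length.

- (a) If $U\ge u_j$, join them and apply Lemma 6 with $\theta=\theta_j$. The result is a level $j$ block.
- (b) If $0<U<u_j$ and $\delta\le\delta_j$, join them without perturbation. The result is a level $j$ block.

Otherwise do nothing at level $j$.

A request creates at most one block on each level. By induction and (5.6), level $j$ blocks have length at most $2u_j$. The pieces in (a) thus have length at most $2u_{j-1}\le U/10$, so Lemma 6 applies.

Let $D_0$ be the matrix with $(D_0z)_0=0$ and $(D_0z)_t=\lambda(z_t-z_{t-1})$. For $j\ge1$ let $D_j$ be the block diagonal matrix of the perturbations made on level $j$. Then $\|D_j\|\le\delta_j/2$ for all $j$, so

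$$
K(\delta)=\sum_{j:\,\delta_j\ge\delta}D_j
$$

satisfies (2.2). The matrix $K=K(0)$ has the form (5.2), where $F$ is the join of the level $k$ blocks.

*Step 3: Consistency of the answers.* After request $t$, the indices $1,\dots,t$ lie in completed level $j$ blocks for every $j$ with $\delta_j\ge\delta$. Hence rows and columns $0,\dots,t-1$ of $K(\delta)$ are final, and they vanish beyond index $t$.

Take $n\ge2\mathcal C/w(L)+3$, a unit vector $q_0\in\mathbb R^n$, and $g=-q_0$. When request $t$ presents the vector $v_t$, choose a unit vector $q_t$ orthogonal to $q_0,\dots,q_{t-1}$ and to $v_1,\dots,v_t$. With $E=(q_0,\dots,q_N)$, the instance is given by the maps $EK(\delta)E^T$ on $\mathbb R^n$.

The vector $E^Tv_t$ is supported on the indices $0,\dots,t-1$. The answer to request $t$, forward or adjoint, therefore depends only on choices already made. So the constructed run is the run of the method on this instance.

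The solution of the instance is $Ez_*$, and its Hessian leaves the range of $E$ invariant. The output satisfies $(E^T\hat s)_N=0$. Level $k$ blocks have length at most $8/\delta_k\le1/(32\sigma)$, and $\lambda\ge64\sigma$. If $\Lambda_j$ denotes the total length of the level $j$ blocks, Lemma 7 gives

$$
\epsilon\ge e^{-11\sigma\Lambda_k}. \tag{5.7}
$$

*Step 4: Length versus cost.* Let $N_j$ be the number of paid requests with $\delta\le\delta_j$. Case (b) occurs at most $N_j+1$ times on level $j$. Hence

$$
S_0^2\Lambda_0=4w_0(N_0+1),\qquad\Lambda_j\le(1-\theta_j)\Lambda_{j-1}+\theta_ju_j(N_j+1).
$$

Multiply the inequality by $S_j^2$ and use (5.6). Since $\sum_{j:\,\delta_j\ge\delta}w_j\le2w(\delta)$, we obtain

$$
S_k^2\Lambda_k\le4\sum_jw_j(N_j+1)\le8\mathcal C+8w_k.
$$

By (5.5), $S_k^2\ge w_k\delta_k\ge256\sigma w_k$. Now (5.7) gives

$$
\ln(1/\epsilon)\le88\sigma\mathcal C/S_k^2+11/32 .
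$$

Because $11/32\le\frac12\ln2$, we conclude that

$$
\mathcal C\ge\frac{S_k^2}{176\sigma}\ln\frac1\epsilon\ge\frac{\mathcal I^2}{176\cdot4224^2\,\sigma}\ln\frac1\epsilon\ge10^{-5}\,\mathcal W(2^{16}\sigma)\ln\frac1\epsilon.\qquad\square
$$

## 6. Application to the model problem

### 6.1. Finite elements and arbitrary observation regions

Let $X_0\supset\dots\supset X_k$ be piecewise linear finite element spaces on uniformly shape regular meshes of widths $2^lh$, with $2^kh\ge1/2$. Put $X_{k+1}=\{0\}$. Let $K^{[l]}$ be the operator (3.2) for the Galerkin model on $X_l$ with $L^2$-projected initial data. We regard its outputs as functions on $\Omega_o$. The full model is $K=K^{[0]}$.

**Theorem 8.** *The preconditioner of Theorem 4 with $K_j=K^{[\lceil j/2\rceil]}$, $m=2k+1$, and the $d_j$ given below satisfies*

$$
\operatorname{cond}(B_1P)\le e\,(1+Ch^2/\beta).
$$

*The constant depends on $\kappa,a,\gamma,T$ and the shape regularity, but not on $\beta,h,N$, or $\Omega_o$. One application uses $3\cdot4^{l-1}$ Hessian products on $X_l$ and $4^{l-1}$ projections from $X_{l-1}$ to $X_l$, for $1\le l\le k$.*

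*Proof.* We use the classical argument for nonsmooth initial data; see [7]. Let $A_l$ be the Galerkin operator on $X_l$, let $\Pi_l$ be the $L^2$ projector, and put $G_l=A_l^{-1}\Pi_l$ and $G_{k+1}=0$. Since $\Omega$ is convex, the Aubin–Nitsche estimate gives

$$
\|G_l-G_{l+1}\|\le\zeta_l^2,\qquad\zeta_l=C2^lh.
$$

For $l=k$ this follows from coercivity and $2^kh\ge1/2$. By coercivity and boundedness of the bilinear form, the numerical ranges of all $G_l$ lie in a fixed sector $|\arg z|\le\varphi<\pi/2$.

The $i$-step propagator on $X_l$ is the contraction $\psi_i(G_l)$, where $\psi_i(z)=(z/(z+\Delta t))^i$. For $i\ge2$, use Cauchy's formula on the rays $\arg z=\pm\varphi'$, where $\varphi<\varphi'<\pi/2$. The contour may pass through zero because $\psi_i(0)=0$. On the rays the two resolvents differ by at most $C\zeta_l^2/|z|^2$. With $\rho=1/|z|$ we obtain

$$
\|\psi_i(G_l)-\psi_i(G_{l+1})\|\le C\zeta_l^2\int_0^\infty(1+\rho\,\Delta t\cos\varphi')^{-i}d\rho\le\frac{C\zeta_l^2}{i\Delta t}.
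$$

For $i=1$ the resolvent identity gives the bound $\zeta_l^2/\Delta t$ directly. The difference is therefore at most $C\min\{1,\zeta_l^2/(i\Delta t)\}$. Squaring and summing gives

$$
\|K^{[l]}-K^{[l+1]}\|^2\le C(1+1/T)\zeta_l^2 .
$$

We may thus take $d_{2l}=C2^lh$ and $d_{2l+1}=0$, so that $\Gamma\le2Ch$. Theorem 4 gives the estimate, and Remark 5 gives the operation count. $\square$

If the work on $X_l$ is proportional to $8^{-l}$, all ROM Hessian products in the preconditioner together cost less than $3/4$ of one full Hessian product. For $h\lesssim\sqrt\beta$, the discretized problem (3.1) is then solved at the cost of $O(\ln(1/\epsilon))$ full simulations.

### 6.2. Modal ROMs and the Péclet number

The constant in Theorem 8 depends on $\kappa$. For ROMs built from eigenvectors of the symmetric part of $A$, the size of the advection can be replaced by a commutator bound. Time is continuous in this subsection.

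**Lemma 9.** *Let $A=A_s+Z$ with $A_s=A_s^T>0$ and $Z^T=-Z$, and let $0\le Q,Q_T\le I$. Assume that*

$$
|v^TA_sZv|\le\nu\,v^TA_sv\quad\text{for all }v. \tag{6.1}
$$

*The Galerkin ROM on the eigenvectors of $A_s$ with eigenvalues below $\mu$ satisfies*

$$
\|K-\widehat K\|\le C(1+T^{-1/2})e^{\nu T}\mu^{-1/2},
$$

*with an absolute constant $C$.*

*Proof.* Let $y=e^{-tA}s$. Differentiating $y^Ty$, $y^TA_sy$, and $y^TA_s^{-1}y$, and using (6.1), gives

$$
\int_0^T\|A_s^{1/2}y\|^2dt\le\tfrac12\|s\|^2,\qquad T\|A_s^{1/2}y(T)\|^2\le\tfrac12e^{2\nu T}\|s\|^2, \tag{6.2}
$$

$$
T\|y(T)\|^2\le\int_0^T\|y\|^2dt\le\tfrac12e^{2\nu T}\|A_s^{-1/2}s\|^2. \tag{6.3}
$$

Let $\Pi$ be the orthogonal projector onto the ROM space and $\widehat A=\Pi A\Pi$. The ROM inherits (6.1), and hence (6.3).

Fix $\psi\in C_c^\infty(\frac12,2)$ with $\psi(1)=1$. Let $R=(I+A_s/\mu)^{-1}$ and $X=\psi(R)$. Then $X=\Pi X$ and $\|(I-X)A_s^{-1/2}\|\le C\mu^{-1/2}$.

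The commutator $[A_s,Z]$ is symmetric, so (6.1) says that $\|A_s^{-1/2}[A_s,Z]A_s^{-1/2}\|\le2\nu$. Since $[R,Z]=-\mu^{-1}R[A_s,Z]R$, the matrix $Y=ZA_s^{-1/2}$ satisfies $\|[R,Y]\|\le\nu\mu^{-1/2}$. Fourier inversion for $\psi$ and the bound $\|[e^{\mathrm i\tau R},Y]\|\le|\tau|\,\|[R,Y]\|$ give

$$
\|[X,Z]A_s^{-1/2}\|=\|[X,Y]\|\le C\nu\mu^{-1/2}.
$$

We have $(Xy)'=-\widehat AXy-\Pi[X,Z]y$, and therefore

$$
y(t)-e^{-t\widehat A}\Pi s=(I-X)y(t)-e^{-t\widehat A}\Pi(I-X)s-\int_0^te^{-(t-\tau)\widehat A}\Pi[X,Z]y(\tau)\,d\tau .
$$

Measure the three terms in the norm $(\int_0^T\|z\|^2dt+T\|z(T)\|^2)^{1/2}$. By (6.2) and (6.3), the first two are at most $Ce^{\nu T}\mu^{-1/2}\|s\|$. By (6.2) and contractivity, the third is at most $C\nu T\mu^{-1/2}\|s\|$. $\square$

**Theorem 10.** *Suppose that $a$ is tangent to $\partial\Omega$. Discretize (3.1) in space with the Dirichlet eigenfunctions of $-\kappa\Delta+\gamma$ whose eigenvalues are below $\mu_0$, and let $n$ be their number. There is a preconditioner with*

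$$
\operatorname{cond}(B_1P)\le e\big(1+C/(\mu_0\beta)\big),
$$

*where $C$ depends only on $T$ and $\|\nabla a\|_\infty$. For each $l\ge1$ it uses at most $3\cdot4^{l-1}$ Hessian products with a ROM of size at most $8^{-l}n$.*

*Proof.* For $v$ in the discrete space, $a\cdot\nabla v$ vanishes on $\partial\Omega$. Since $a$ is divergence free and tangent, integration by parts gives

$$
\int_\Omega(a\cdot\nabla v)(-\kappa\Delta v+\gamma v)=\kappa\int_\Omega\nabla v^T(\nabla a)\nabla v .
$$

Thus (6.1) holds with $\nu=\|\nabla a\|_\infty$.

Use the cutoff $4^{-l}\mu_0$ on levels $2l-1$ and $2l$, and stop when the space is $\{0\}$. Lemma 9 gives $d_{2l}\le C2^l\mu_0^{-1/2}$, while $d_{2l+1}=0$. So $\Gamma\le2C\mu_0^{-1/2}$, and Theorem 4 applies.

If the sine mode with index $\mathbf k\in\mathbb N^3$ lies below a cutoff $\mu/4$, the eight modes $2\mathbf k-\mathbf e$, $\mathbf e\in\{0,1\}^3$, lie below $\mu$. This gives the bound on the sizes. $\square$

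When $\mu_0\gtrsim1/\beta$, the iteration count is therefore bounded independently of $\kappa$, $\beta$, and $\Omega_o$.

### 6.3. Full observation

When $Q=I$, the resolution condition can be dropped. We coarsen the time horizon instead of the state space.

**Theorem 11.** *Let $A+A^T\ge0$, $Q=I$, and $0\le Q_T\le I$, and let $K$ be given by (3.2). For every $\beta>0$ there is a preconditioner with*

$$
\operatorname{cond}(B_1P)\le9(1+1/T).
$$

*One application uses at most $6N$ solves with matrices $I+\tau A$ or $I+\tau A^T$, $0<\tau\le\Delta t$. This is the number of solves in three Hessian products.*

*Proof.* Let $N_j=\lceil N/3^j\rceil$, let $m\ge1$ be minimal with $N_m=1$, and put $P_0=P$ and

$$
P_j=\beta I+\Delta t\sum_{i=1}^{N_j}(S^i)^TS^i,\qquad1\le j\le m.
$$

The norms $\|S^is\|$ are nonincreasing in $i$, and $N_j\le3N_{j+1}$. Hence

$$
P_1\le P_0\le3(1+1/T)P_1,\qquad P_{j+1}\le P_j\le3P_{j+1}\quad(j\ge1).
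$$

On the last level we use the matching idea of Pearson and Wathen [15]. Since $S+S^T\ge0$, the matrix $E=\sqrt\beta I+\sqrt{\Delta t}\,S$ satisfies $P_m\le E^TE\le2P_m$. Take $B_m=(E^TE)^{-1}$ and $\omega_m=2$. Applying $B_m$ takes two solves of the stated form, because

$$
E^{-1}=(I+\Delta tA)\big((\sqrt\beta+\sqrt{\Delta t})I+\sqrt\beta\,\Delta tA\big)^{-1}.
$$

The recursion (4.2) reads $\omega_j=\frac34+\frac34\omega_{j+1}$, so all $\omega_j\le3$. Lemma 2 gives the condition number. Since $3^{m-1}\le N$, the number of solves is

$$
\sum_{j=1}^m2^jN_j\le2N+2^{m+1}\le6N.\qquad\square
$$

For (3.1) with $\Omega_o=\Omega$ and $T=1$, the case tested in [10], the condition number is at most $18$ for every mesh, time step, regularization parameter, and Péclet number.

## 7. Conclusions

A ROM need not approximate the Hessian well relative to $\beta$ to be useful. It can precondition a more accurate model after the regularization has been raised. With the parameters of Theorem 4, a hierarchy of such steps attains the cost (1.2). Under the conditions of section 2.3, no deterministic black-box method improves on this by more than a constant factor in the worst case.

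The lower bound concerns hierarchies known only through (2.2). It does not cover randomized methods or methods that use further structure of a particular equation. The upper bound assumes exact arithmetic and known ROM error bounds, and it excludes the cost of building the ROMs. The constants have not been optimized, and the methods have not been tested numerically.

## References

[1] N. Alger, U. Villa, T. Bui-Thanh, and O. Ghattas, *A data scalable augmented Lagrangian KKT preconditioner for large scale inverse problems*, arXiv:1607.03556.

[2] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods. I*, Numer. Math., 56 (1989), pp. 157–177.

[3] A. T. Barker and A. Drăgănescu, *Algebraic multigrid preconditioning of the Hessian in PDE-constrained optimization*, arXiv:2001.11533.

[4] O. Bashir, K. Willcox, O. Ghattas, B. van Bloemen Waanders, and J. Hill, *Hessian-based model reduction for large-scale systems with initial-condition inputs*, Internat. J. Numer. Methods Engrg., 73 (2008), pp. 844–868.

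[5] M. Dereziński and A. Sidford, *Approaching optimality for solving dense linear systems with low-rank structure*, arXiv:2507.11724.

[6] A. Drăgănescu and T. F. Dupont, *Optimal order multilevel preconditioners for regularized ill-posed problems*, Math. Comp., 77 (2008), pp. 2001–2038.

[7] H. Fujita and A. Mizutani, *On the finite element method for parabolic equations, I*, J. Math. Soc. Japan, 28 (1976), pp. 749–771.

[8] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

[9] M. Hanke and C. R. Vogel, *Two-level preconditioners for regularized inverse problems I: Theory*, Numer. Math., 83 (1999), pp. 385–402.

[10] M. Heinkenschloss and D. Jando, *Reduced order modeling for time-dependent optimization problems with initial value controls*, SIAM J. Sci. Comput., 40 (2018), doi:10.1137/16M1109084.

[11] W. Kahan, B. N. Parlett, and E. Jiang, *Residual bounds on approximate eigensystems of nonnormal matrices*, SIAM J. Numer. Anal., 19 (1982), pp. 470–484.

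[12] D. Kovalev and E. Borodich, *On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms*, arXiv:2411.14601.

[13] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[14] A. Paing and A. Jacot, *Convex optimization is free when accuracy is expensive*, arXiv:2609.35418.

[15] J. W. Pearson and A. J. Wathen, *A new approximation of the Schur complement in preconditioners for PDE-constrained optimization*, Numer. Linear Algebra Appl., 19 (2012), pp. 816–829.

[16] G. Van Dessel and F. Glineur, *Optimal inexactness schedules for tunable oracle based methods*, arXiv:2309.07787.

[17] S. Weissmann, A. Wilson, and J. Zech, *Multilevel optimization for inverse problems*, arXiv:2204.13732.
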